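# Stochastic heavy ball with Polyak step size and Armijo line search: sharp thresholds and error floors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak step size (PS) and the Armijo line search (ALS) compute the step and the gradient from the same sample, which biases the update. Zhang, Shi and Gu (2026) proved that stochastic heavy ball (SHB) with these rules converges on strongly convex, convex and non-convex objectives. We improve all three bounds and determine how much bias the method tolerates.

For non-convex objectives with growth constant $\rho$, the earlier bounds need $\gamma_{\max}/\gamma_{\min}<(\rho+1)/(\rho-1)$. We show that the true threshold is $(\sqrt\rho+1)/(\sqrt\rho-1)$ for every momentum $\beta$ (for ALS, up to the backtracking factor). For PS we also find the exact small-step error floor, and we reduce the complexity factor $\rho/(1-\beta)^2$ to $\rho+1/(1-\beta)$. For convex and strongly convex objectives we gain a factor of order $1/(1-\beta)$ in the rate. Finally, the smooth reset used in practice removes the restriction on the ratio when its growth factor is below $\rho/(\rho-1)$, and this threshold is sharp too.

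## 1 Introduction

Our object of study is the problem
$$\min_\theta F(\theta)=\mathbb E_{x\sim p_x}f(\theta;x),$$
solved by the SHB iteration
$$\theta_{k+1}=\theta_k-\gamma_k\nabla f(\theta_k;x_k)+\beta(\theta_k-\theta_{k-1}),\qquad\theta_{-1}=\theta_0.\tag{1}$$
The samples $x_k$ are independent with law $p_x$, and $\beta\in[0,1)$ is fixed. PS and ALS choose $\gamma_k$ from an interval $[a,b]=[\gamma_{\min},\gamma_{\max}]$ after seeing $x_k$.

Vaswani et al. (2019) and Loizou et al. (2021) analyzed these rules without momentum. Oikonomou and Loizou (2024) treated PS on convex problems with a restriction on $\beta$. Zhang, Shi and Gu (2026), cited below as ZSG, covered both rules and every $\beta$.

The non-convex bounds in this line of work share a limitation. Put
$$\kappa=\frac ba,\qquad\epsilon=\frac{b-a}{b+a}.$$
Under the growth condition $\mathbb E\|\nabla f\|^2\le\rho\|\nabla F\|^2+\delta$, they are informative only if $\rho\epsilon<1$, and their error floor is at least of order $\epsilon\delta$. Vaswani et al. left open how far their restriction on the maximal step can be relaxed. We show that the relevant quantity is $\epsilon^2$, both in the condition and in the floor.

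Table 1 lists the results. Our contributions are the following.

- We strengthen Theorems 1–3 of ZSG for the same algorithms, over larger parameter ranges (Theorems 1–3).
- We prove lower bounds. Above the new threshold both rules fail with probability one, even for a strongly convex $F$ and arbitrarily small steps. For PS with small steps, the non-convex floor is exact and the strongly convex floor is exact up to $\sigma^2/(2\mu)$ (Theorems 4 and 5).
- We show that limiting the growth of the step removes $\kappa$ from the non-convex condition and from the best-iterate floor on convex finite sums (Theorems 6 and 7).

**Table 1.** Entries marked † are limits for PS as $a\to0$ with $\kappa$ fixed. The last row is for tuned PS.

| Quantity | ZSG | This paper | Lower bound |
|---|---|---|---|
| Strongly convex: $1-$contraction factor† | $(1+\beta)\mu a$ | $2\mu a/(1-\beta)$ | Appendix B.1 |
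| Strongly convex: floor† | $2\kappa\sigma^2/\mu$ | $(\kappa-1)\sigma^2/\mu$ | Theorem 5 |
| Convex: constants of rate and floor | $A,\ M$ | at most $(1-\beta^2)A,\ (1-\beta^2)M$ | none |
| Non-convex: admissible $\kappa$† | below $\frac{\rho+1}{\rho-1}$ | below $\frac{\sqrt\rho+1}{\sqrt\rho-1}$ | Theorem 4 |
| Non-convex: floor† | $\frac{\epsilon\delta}{(1-\beta^2)(1-\rho\epsilon)}$ | $\frac{\epsilon^2\delta}{1-\rho\epsilon^2}$ | Theorem 5 |
| Non-convex: complexity factor | $\rho/(1-\beta)^2$ | $\rho+1/(1-\beta)$ | none |

## 2 Preliminaries

### 2.1 The two step-size rules

We write
$$g_k=\nabla f(\theta_k;x_k),\quad G_k=\nabla F(\theta_k),\quad u_k=\gamma_kg_k,\quad v_k=\theta_k-\theta_{k-1}.$$
Then (1) reads $v_{k+1}=\beta v_k-u_k$ with $v_0=0$. We assume that $F$ has a minimizer $\theta^\star$ and that $f^\star(x)=\inf f(\cdot;x)$ is finite, and we set
$$e_k=\theta_k-\theta^\star,\qquad\Delta_k=F(\theta_k)-F(\theta^\star),\qquad\ell_k=f(\theta_k;x_k)-f^\star(x_k).$$
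The symbol $\mathbb E_k$ denotes expectation given $\mathcal F_k=\sigma(x_0,\dots,x_{k-1})$.

The rules are those of ZSG. Let $\tau=(1-\sqrt\beta)^2$ and $h=\tau/(2c)$, where $c>0$ is a hyperparameter. Given a proposal $\hat\gamma_k$, **SHB-PS** takes
$$\gamma_k=\min\{h\ell_k/\|g_k\|^2,\ \hat\gamma_k\}.$$
For $c,\omega\in(0,1)$, **SHB-ALS** takes the largest $\gamma\in\{\hat\gamma_k,\omega\hat\gamma_k,\omega^2\hat\gamma_k,\dots\}$ with
$$f(\theta_k-\tilde\gamma g_k;x_k)\le f(\theta_k;x_k)-c\tilde\gamma\|g_k\|^2,\qquad\tilde\gamma=2\gamma/\tau.$$
If $g_k=0$, both take $\gamma_k=\hat\gamma_k$. The standard rules use $\hat\gamma_k=b$.

### 2.2 Assumptions and step-size bounds

**Assumption 1 (Smoothness).** Almost every $\nabla f(\cdot;x)$ is $L$-Lipschitz. We let $L_F\in(0,L]$ be a Lipschitz constant of $\nabla F$.

**Assumption 2 (Convexity).** Almost every $f(\cdot;x)$ is convex.

**Assumption 3 (Finite optimal difference).** $\sigma^2=\mathbb E[f(\theta^\star;x)-f^\star(x)]<\infty$.

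**Assumption 4 (Growth).** For some $\rho\ge1$ and $\delta\ge0$, $\mathbb E\|\nabla f(\theta;x)\|^2\le\rho\|\nabla F(\theta)\|^2+\delta$ for all $\theta$.

The case $\delta=0$ is called strong growth. Jensen's inequality forces $\rho\ge1$ unless $\nabla F$ is bounded. In every theorem below, $\mathbb E\|\nabla f(\theta;x)\|^2$ grows at most quadratically, so the iterates are square integrable.

Let $\gamma^\circ=h/(2L)$ for PS and $\gamma^\circ=\omega(1-c)\tau/L$ for ALS. Set $a=\min\{b,\gamma^\circ\}$.

**Lemma 1** (essentially ZSG, Lemmas 1 and 2). *Under Assumption 1, both rules satisfy*
$$a\le\gamma_k\le b,\qquad\gamma_k\|g_k\|^2\le h\ell_k,\qquad La\le h/2.$$

We use the two means $m=(a+b)/2$ and $\lambda=2ab/(a+b)=m(1-\epsilon^2)$. For $\gamma\in[a,b]$,
$$|\gamma-m|\le\epsilon m,\qquad|1-\lambda/\gamma|\le\epsilon.\tag{2}$$
Momentum and adaptivity interact through the positive root $d$ of
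$$d^2+2\beta\epsilon d=1-\beta^2.\tag{3}$$
It satisfies $1-\beta\le d\le\sqrt{1-\beta^2}$.

## 3 Sharp convergence with standard PS and ALS

### 3.1 Energy lemmas for the SHB dynamics

We measure the cost of momentum by
$$T_k=\sum_{j=1}^k\|v_j\|^2+\frac{\beta^2}{1-\beta^2}\|v_k\|^2.$$
This is the total squared velocity of a ball that receives $u_0,\dots,u_{k-1}$ and then coasts. The first lemma holds along every path.

**Lemma 2.** *Let $\Phi$ be bounded below with $\Lambda$-Lipschitz gradient. Then*
$$\sum_{j<k}\langle\nabla\Phi(\theta_j),u_j\rangle\le(1-\beta)(\Phi(\theta_0)-\inf\Phi)+\frac{(1+\beta)\Lambda}2T_k,\qquad T_k\le\frac{\sum_{j<k}\|u_j\|^2}{(1-\beta)^2}.$$

In expectation, the work done by the unbiased part of $u_j$ telescopes. This essentially replaces $(1-\beta)^2$ by $d^2$.

**Lemma 3.** *Let $D=d(d+\beta\epsilon)$. Then $\max\{d^2,1-\beta\}\le D\le1-\beta^2$. Suppose that $\gamma_j\in[a,b]$ for all $j$. Let $w=L_F$, or $w=0$ if $F$ is convex. If $\beta\lambda w<D$, then*
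$$(D-\beta\lambda w)\,\mathbb ET_k\le\frac D{d^2}\sum_{j<k}\mathbb E\|u_j\|^2+2\beta\lambda\Delta_0.$$

The last lemma turns a one-step inequality into a linear rate.

**Lemma 4.** *Fix a point $\bar\theta$ and let $R_j=\mathbb E\|\theta_j-\bar\theta\|^2$. Suppose that $0<\nu<\tau$, $C\ge0$, and*
$$\mathbb E\big[2\langle\theta_j-\bar\theta,u_j\rangle-\|u_j\|^2/\tau\big]\ge\nu R_j-C\quad\text{for all }j.$$
*Then*
$$R_k\le\frac{R_0}{1-\nu/\tau}\Big(1-\frac\nu{1-\beta}\Big)^k+\frac C\nu.$$

The lemmas are proved in Appendix A.

### 3.2 Expected convergence rates

We begin with strongly convex objectives.

**Theorem 1.** *Let Assumptions 1–3 hold and let $F$ be $\mu$-strongly convex. Let $c>1/4$ and $\vartheta=1/(4c)$. Then SHB-PS and SHB-ALS satisfy*
$$\mathbb E\|e_k\|^2\le\frac{\|e_0\|^2}{(1-\vartheta)^2}\Big(1-\frac{(2-\vartheta)\mu a}{1-\beta}\Big)^k+\frac{2(\kappa-1+\vartheta)}{2-\vartheta}\,\frac{\sigma^2}\mu.$$

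**Proof sketch.** Convexity and Lemma 1 give the hypothesis of Lemma 4 with $\nu=(2-\vartheta)\mu a$. See Appendix B.1.

ZSG assume $c\ge1/2$ and obtain the contraction factor $1-(1+\beta)\mu a+O(\mu^2a^2)$. For $\beta=0.9$ and $c=1/2$, the coefficient of $\mu a$ thus rises from $1.9$ to $15$. Their floor $2\kappa\sigma^2/\mu$ is always larger than ours, which vanishes as $\kappa\to1$ and $\vartheta\to0$.

The next result drops strong convexity.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $\vartheta=(1+\beta)h/(2d^2)<1$, which is true whenever $c>1/4$. For SHB-PS and SHB-ALS, the average $\bar\theta_k=\frac1k\sum_{j<k}\theta_j$ satisfies*
$$\mathbb EF(\bar\theta_k)-F(\theta^\star)\le\frac1{(1-\vartheta)k}\Big(\frac{(1-\beta)\|e_0\|^2}{2a}+\frac{4\beta\Delta_0}{1-\beta}\Big)+\Big(\frac\kappa{1-\vartheta}-1\Big)\sigma^2.$$

**Proof sketch.** Apply Lemma 2 to the squared distance and bound $T_k$ by Lemma 3. See Appendix B.2.

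On the range $c>1/2$ covered by ZSG, each term is at most $1-\beta^2$ times the corresponding term of their Theorem 2.

Our main result concerns non-convex objectives. Let $K=(1+3\beta)/d^2$, and let $\chi$ be the positive root of
$$\chi^2=\epsilon\chi+KL_F\lambda/2.\tag{4}$$

**Theorem 3.** *Let Assumptions 1 and 4 hold, and suppose that*
$$\rho KL_F\,ab+\sqrt\rho\,(b-a)<a+b,\tag{5}$$
*or equivalently $\rho\chi^2<1$. Then SHB-PS and SHB-ALS satisfy*
$$\frac1k\sum_{j<k}\mathbb E\|G_j\|^2\le\frac1{1-\rho\chi^2}\bigg[\Big(\frac{2(1-\beta)}m+\frac{8\beta L_F}{1-\beta}\Big)\frac{\Delta_0}k+\chi^2\delta\bigg].$$
*If $\delta=0$, then $\nabla F(\theta_k)\to0$ almost surely. The same holds for every rule that picks $\gamma_k\in[a,b]$ as a function of $x_0,\dots,x_k$.*

**Proof sketch.** Lemmas 2 and 3 show that SHB obeys the summed descent inequality of SGD with smoothness constant $KL_F$. We then complete the square and separate $mg_k$ from the remainder by the triangle inequality. See Appendix B.3.

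In our notation, Theorem 3 of ZSG needs $\rho Q<1$, where $Q=\epsilon+Lb^2/(m\tau)$. Its floor is $Q\delta/((1-\beta^2)(1-\rho Q))$. Appendix B.3 shows that $\chi^2\le Q$ in that case, so our region contains theirs and our floor is smaller. As the steps shrink with $\kappa$ fixed, $Q\to\epsilon$ while $\chi^2\to\epsilon^2$.

The dependence on momentum also improves. Let $\delta=0$, and tune SHB-PS so that $\epsilon\le1/(2\sqrt\rho)$ and $\lambda=1/(2\rho KL_F)$. Then
$$\frac1k\sum_{j<k}\mathbb E\|G_j\|^2\le48\Big(\rho+\frac1{1-\beta}\Big)\frac{L_F\Delta_0}k.\tag{6}$$
For every tuning, the bound of ZSG is at least $2\rho L\Delta_0/((1-\beta)^2k)$.

### 3.3 Lower bounds

Fix $\beta$, $\omega$ and $\kappa>1$. We say that a statement holds *for small steps* if it holds for all sufficiently small $a$, with $b=\kappa a$ and with $c$ chosen so that $\gamma^\circ=a$. For $\rho>1$ define
$$\kappa_\rho=\frac{\sqrt\rho+1}{\sqrt\rho-1}.$$
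If $\kappa<\kappa_\rho$, then (5) holds for small steps. The next theorem is the converse.

**Theorem 4.** *Let $\rho>1$.*

*(a) Let $\beta\in[0,1)$. Suppose that $\kappa>\kappa_\rho$ for SHB-PS, or $\omega\kappa>\kappa_\rho$ for SHB-ALS. There is a problem on $\mathbb R$ with two $1$-smooth components, strong growth constant $\rho$ and strongly convex $F$ on which, for small steps and every $\theta_0\ne0$,*
$$\inf_k\mathbb E\|G_k\|^2>0\qquad\text{and}\qquad\mathbb P(G_k\to0)=0.\tag{7}$$

*(b) Let $\beta=0$, and let $a,b,L_F$ satisfy the strict reverse of (5). There are a problem with constants $L_F$, $\rho$, $\delta=0$ and a rule with steps in $[a,b]$ such that*
$$\inf_k\ \sup_{\theta_0:\,\Delta_0>0}\ \min_{j<k}\ \mathbb E\|G_j\|^2/\Delta_0>0.$$

**Proof sketch.** In (a), a convex component receives short steps and a locally concave one receives long steps. The minimizer then repels the iterates. Part (b) realizes the equality case in the proof of Theorem 3. See Appendix B.4.

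By (b), without momentum, (5) is the exact region for the class of rules in Theorem 3, apart from its boundary. We next turn to the floors.

**Theorem 5.** *Consider SHB-PS with any $\beta\in[0,1)$ and $\kappa>1$.*

*(a) There are a problem as in Theorem 1, with $\sigma^2>0$, and a starting point such that, for small steps,*
$$\inf_k\mathbb E\|e_k\|^2\ge(\kappa-\tfrac32)\,\sigma^2/\mu.$$

*(b) Let $\rho\ge1$, $\rho\epsilon^2<1$ and $\alpha<1$. There are a problem satisfying Assumptions 1 and 4, with $\delta>0$, and a starting point such that, for small steps,*
$$\inf_k\mathbb E\|G_k\|^2\ge\alpha\,\frac{\epsilon^2\delta}{1-\rho\epsilon^2}.$$

**Proof sketch.** We make the mean update point toward a prescribed non-optimal point. Lemma 4 keeps the iterates near it. See Appendix B.5.

## 4 Beyond the threshold with smooth reset

Implementations commonly use the proposal
$$\hat\gamma_k=\min\{q\gamma_{k-1},b\},\qquad q>1,\quad\gamma_{-1}\in(0,b].\tag{8}$$
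Proposals of this kind appear in the experiments of Vaswani et al. (2019), Loizou et al. (2021) and ZSG. Lemma 1 remains valid with $a=\min\{\gamma_{-1},\gamma^\circ\}$, which is the meaning of $a$ in this section. A large drop in the step now takes many iterations to undo, so large drops are rare. This limits the bias whatever the value of $\kappa$.

**Theorem 6.** *Consider SHB-PS or SHB-ALS with (8), under Assumptions 1 and 4. Put*
$$\xi=1-\frac1q,\qquad\chi_q^2=\xi+\frac{2L_Fb}{\xi(1-\beta)}+\frac{2L_Fb}{(1-\beta)^2}.$$

*(a) If $\rho\chi_q^2<1$, then for every admissible $c$,*
$$\mathbb E\min_{j<k}\|G_j\|^2\le\frac1{1-\rho\chi_q^2}\Big[\frac{3(1-\beta)\Delta_0}{ak}+\chi_q^2\delta\Big].$$
*If also $\delta=0$, the same bound holds for $\frac1k\sum_{j<k}\mathbb E\|G_j\|^2$, and $G_k\to0$ almost surely.*

*(b) If $\rho>1$ and $q>\rho/(\rho-1)$, there is a problem of the kind in Theorem 4(a) with the following property. For every sufficiently large $\kappa$, (7) holds for small steps, $\gamma_{-1}\in[a,b]$ and $\theta_0\ne0$.*

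**Proof sketch.** We compare $\gamma_j$ with the predictable step $q\gamma_{j-1}$ and sum the difference by parts. See Appendix C.1.

When $q<\rho/(\rho-1)$, the condition in (a) holds for all $b$ below a bound that depends only on $q,\rho,\beta,L_F$. So $\rho/(\rho-1)$ is the exact threshold for removing the restriction on $\kappa$.

For convex finite sums, the cap can be dropped entirely.

**Theorem 7.** *Let Assumptions 1–3 hold with $p_x$ uniform on $n$ points. Suppose that $\zeta=1-(n-1)(q-1)>0$ and $\vartheta=1/(4c)<1$. For SHB-PS or SHB-ALS with (8), finite $\gamma_{-1}$ and any $b\le\infty$,*
$$\mathbb E\min_{j<k}\Delta_j\le\frac{\frac12(1-\beta)\|e_0\|^2+qn\gamma_{-1}\sigma^2/\zeta}{(1-\vartheta)ak}+\Big(\frac q{(1-\vartheta)\zeta}-1\Big)\sigma^2.$$

**Proof sketch.** On average, the smallest of the $n$ possible steps is at least $\zeta$ times the previous step. See Appendix C.2.

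The choice $q=2^{1/n}$, one doubling per epoch, has $\zeta\ge1-\ln2$. For $c\ge1/2$ the floor is then below $9\sigma^2$, independently of $\gamma_{\max}$.

## 5 Conclusion

We improved the strongly convex, convex and non-convex guarantees for SHB with PS and ALS. In the non-convex case the tolerable bias is described by two thresholds: $(\sqrt\rho+1)/(\sqrt\rho-1)$ for the ratio of the extreme steps, and $\rho/(\rho-1)$ for the growth factor of the smooth reset. Neither depends on the momentum.

**Limitations and future work.** For $\beta>0$ we have shown that (5) is sharp only for small steps, and we do not claim that $K$ is optimal. The thresholds themselves are not covered. Theorem 5 is proved for PS only. Theorem 7, and Theorem 6 with $\delta>0$, control only the best iterate. We have not considered the diminishing variants of ZSG.

## A Proofs of the lemmas

Throughout the appendices, $U_j=\mathbb E\|u_j\|^2$ and $V_j=\mathbb E\|v_j\|^2$.

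### A.1 Proof of Lemma 1

Smoothness gives $\|g_k\|^2\le2L\ell_k$. It also shows that the Armijo test accepts every $\gamma\le(1-c)\tau/L$. Hence $\min\{\hat\gamma_k,\gamma^\circ\}\le\gamma_k\le\hat\gamma_k$ for both rules. The first claim follows, by induction in the case of (8).

The second claim is immediate for PS. For ALS it follows from $c\tilde\gamma\|g_k\|^2\le\ell_k$. The third is immediate for PS, and for ALS it follows from $(1-c)\tau=2c(1-c)h\le h/2$. ∎

### A.2 Proof of Lemma 2

Replace $u_j$ by $0$ for $j\ge k$. Then $v_{k+i}=\beta^iv_k$, the iterates converge, and $T_k=\sum_{j\ge1}\|v_j\|^2$.

Write $\Phi_j=\Phi(\theta_j)$. As in ZSG, add the descent inequality from $\theta_j$ to $\theta_{j+1}$ and $\beta$ times the one from $\theta_j$ to $\theta_{j-1}$:
$$\Phi_{j+1}-\Phi_j-\beta(\Phi_j-\Phi_{j-1})\le-\langle\nabla\Phi(\theta_j),u_j\rangle+\frac\Lambda2\big(\|v_{j+1}\|^2+\beta\|v_j\|^2\big).\tag{9}$$
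Summing over all $j\ge0$ gives the first claim. Convexity of the square gives $\|v_{j+1}\|^2\le\beta\|v_j\|^2+\|u_j\|^2/(1-\beta)$, and summing this gives the second. ∎

### A.3 Proof of Lemma 3

By (3), $D=1-\beta^2-\beta\epsilon d=(1-\beta^2+d^2)/2$. The bounds on $D$ follow from those on $d$.

Write $u_j=\lambda g_j+(1-\lambda/\gamma_j)u_j$. Since $v_j$ is $\mathcal F_j$-measurable, (2) and Young's inequality give
$$-2\mathbb E\langle v_j,u_j\rangle\le-2\lambda\,\mathbb E\langle v_j,G_j\rangle+\epsilon(dV_j+U_j/d).$$
Moreover $-\langle v_j,G_j\rangle\le\Delta_{j-1}-\Delta_j+\frac w2\|v_j\|^2$. Put $D'=D-\beta\lambda w$. Expanding $\|\beta v_j-u_j\|^2$ yields
$$V_{j+1}\le(1-D')V_j+\frac D{d^2}U_j+2\beta\lambda\,\mathbb E[\Delta_{j-1}-\Delta_j].$$
Sum over $j<k$, using $V_0=0$ and $\Delta_{-1}=\Delta_0$:
$$D'\sum_{j=1}^kV_j+(1-D')V_k\le\frac D{d^2}\sum_{j<k}U_j+2\beta\lambda\Delta_0.$$
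Because $D'\le1-\beta^2$, we have $1-D'\ge D'\beta^2/(1-\beta^2)$. So the left side is at least $D'\,\mathbb ET_k$. ∎

### A.4 Proof of Lemma 4

Let $y_j=R_j-C/\nu$. Inequality (9) for $\Phi=\|\cdot-\bar\theta\|^2$ and the hypothesis give
$$y_{j+1}-(1+\beta-\nu)y_j+\beta y_{j-1}\le V_{j+1}+\beta V_j-U_j/\tau.$$
If $\beta=0$, the right side vanishes and the claim follows.

Let $\beta>0$. Since $\nu<\tau$, the polynomial $z^2-(1+\beta-\nu)z+\beta$ has positive roots $r>r'$. They satisfy $rr'=\beta$ and $(1-r)(1-r')=\nu$. Hence $\beta<r'<\sqrt\beta<r<1$ and $r\le1-\nu/(1-\beta)$.

Put $H_i=(r^{i+1}-r'^{\,i+1})/(r-r')\ge0$ for $i\ge-1$, and $w_j=H_{k-1-j}$. Solving the recurrence gives
$$y_k\le(H_k-\beta H_{k-1})y_0+\sum_{j<k}w_j\big(V_{j+1}+\beta V_j-U_j/\tau\big).\tag{10}$$

We show that the sum is nonpositive. Let $t=\beta^{1/4}$, $\mathcal V=\sum_{j<k}w_jV_{j+1}$ and $\mathcal U=\sum_{j<k}w_jU_j$. From $H_i\ge rH_{i-1}\ge t^2H_{i-1}$ and $V_0=0$ we get $\sum_{j<k}w_jV_j\le\mathcal V/t^2$. The triangle inequality in the weighted $L^2$ norm, applied to $v_{j+1}=\beta v_j-u_j$, gives $\sqrt{\mathcal V}\le t^3\sqrt{\mathcal V}+\sqrt{\mathcal U}$. Therefore
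$$\sum_{j<k}w_j(V_{j+1}+\beta V_j)\le\frac{1+t^2}{(1-t^3)^2}\,\mathcal U\le\frac{\mathcal U}{(1-t^2)^2}=\frac{\mathcal U}\tau.$$
The second inequality holds because $(1-t^3)^2-(1+t^2)(1-t^2)^2=t^2(1-t)^2$.

Finally, $H_k-\beta H_{k-1}=r^k+(r'-\beta)H_{k-1}$, so
$$r^k\le H_k-\beta H_{k-1}\le r^k\,\frac{1-\beta}{r-r'}.\tag{11}$$
Here $(r-r')^2=(\tau-\nu)((1+\sqrt\beta)^2-\nu)\ge(1-\nu/\tau)^2(1-\beta)^2$. Insert these bounds and $y_0\le R_0$ into (10). ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Let $s_j=f(\theta^\star;x_j)-f^\star(x_j)\ge0$. Convexity gives $\langle e_j,g_j\rangle\ge\ell_j-s_j$. So for any $\vartheta\in[0,1]$, the quantity $\langle e_j,g_j\rangle-\vartheta\ell_j+s_j$ is nonnegative. Lemma 1 then gives
$$\langle e_j,u_j\rangle-\frac\vartheta h\|u_j\|^2\ge a\big(\langle e_j,g_j\rangle-\vartheta\ell_j+s_j\big)-bs_j.$$
Since $\mathbb E_j\ell_j=\Delta_j+\sigma^2$ and $\mathbb E_js_j=\sigma^2$,
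$$\mathbb E_j\Big[\langle e_j,u_j\rangle-\frac\vartheta h\|u_j\|^2\Big]\ge a\big(\langle e_j,G_j\rangle-\vartheta\Delta_j\big)-a(\kappa-1+\vartheta)\sigma^2.\tag{12}$$

Take $\vartheta=1/(4c)$, so that $2\vartheta/h=1/\tau$. By strong convexity,
$$\langle e_j,G_j\rangle-\vartheta\Delta_j\ge\tfrac\mu2\|e_j\|^2+(1-\vartheta)\Delta_j\ge\tfrac{(2-\vartheta)\mu}2\|e_j\|^2.$$
Set $\nu=(2-\vartheta)\mu a$ and $C=2a(\kappa-1+\vartheta)\sigma^2$. From $\mu a\le h/2=\vartheta\tau$ we get $1-\nu/\tau\ge(1-\vartheta)^2>0$. Lemma 4 with $\bar\theta=\theta^\star$ finishes the proof. ∎

*Tightness of the exponent.* Let $f=L\theta^2/2$ with probability $\mu/L$, and $f=0$ otherwise. For SHB-PS, $y_k=\mathbb E\theta_k$ solves $y_{k+1}=(1+\beta-\mu a)y_k-\beta y_{k-1}$. Let $r$ be the larger characteristic root. By (11), or directly if $\beta=0$, we have $\mathbb E\theta_k^2\ge r^{2k}\theta_0^2$. Moreover $1-r^2\sim2\mu a/(1-\beta)$ as $\mu a\to0$.

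### B.2 Proof of Theorem 2

Since $d\ge1-\beta$,
$$\vartheta\le\frac{(1+\beta)h}{2(1-\beta)^2}=\frac{1+\beta}{4c(1+\sqrt\beta)^2}\le\frac1{4c}.\tag{13}$$
Apply Lemma 2 to $\Phi=\frac12\|\cdot-\theta^\star\|^2$ and Lemma 3 with $w=0$. Using $\lambda\le2a$ and $D\ge1-\beta$, we obtain
$$\sum_{j<k}\mathbb E\Big[\langle e_j,u_j\rangle-\frac\vartheta h\|u_j\|^2\Big]\le\frac{1-\beta}2\|e_0\|^2+\frac{4\beta a}{1-\beta}\Delta_0.$$
By (12) and $\langle e_j,G_j\rangle\ge\Delta_j$, the left side is at least
$$a(1-\vartheta)\sum_{j<k}\mathbb E\Delta_j-ka(\kappa-1+\vartheta)\sigma^2.$$
Jensen's inequality completes the proof. ∎

*Comparison.* Put $t=1/(4c)<1/2$. The constants $A,M$ of ZSG satisfy
$$(1-\beta^2)A=\frac{(1-\beta)\|e_0\|^2}{2a(1-2t)},\qquad(1-\beta^2)M=\frac\kappa{1-2t}-1.$$
We have $\Delta_0\le L\|e_0\|^2/2\le h\|e_0\|^2/(4a)$. So our $\Delta_0$ term is at most $2\beta h/(1-\beta)^2\le t$ times our $\|e_0\|^2$ term. The comparison follows from (13) and $(1+t)/(1-t)\le1/(1-2t)$.

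### B.3 Proof of Theorem 3

Put $\Lambda=KL_F$. Condition (5) reads $\rho\Lambda\lambda/2+\sqrt\rho\,\epsilon<1$, which by (4) is equivalent to $\chi<1/\sqrt\rho$. In particular $\Lambda\lambda<2$ and $\epsilon<\chi<1$.

*Step 1: removing the momentum.* From $\Lambda\lambda<2$ and $d^2\le D$ we get $\beta\lambda L_F\le2\beta D/(1+3\beta)$. Thus $D-\beta\lambda L_F\ge(1+\beta)D/(1+3\beta)$. Lemma 3 gives
$$(1+\beta)\,\mathbb ET_k\le K\sum_{j<k}U_j+\frac{8\beta m}{1-\beta}\Delta_0.$$
Lemma 2 with $\Phi=F$ now yields
$$\sum_{j<k}\mathbb E\Big[\langle G_j,u_j\rangle-\frac\Lambda2\|u_j\|^2\Big]\le\Big(1-\beta+\frac{4\beta L_Fm}{1-\beta}\Big)\Delta_0.\tag{14}$$

*Step 2: bounding the bias.* Let $M=\Lambda m$ and $t=M\epsilon/\chi\le M$. By (4), $M(1-\epsilon^2)=2\chi(\chi-\epsilon)$. It follows that
$$t=\frac{2\epsilon(\chi-\epsilon)}{1-\epsilon^2}\le\frac{2\epsilon}{1+\epsilon}<1,\qquad M^2+t(1-t)\chi^2=M^2(1-\epsilon^2)+t\chi^2=(2M-t)\chi^2.$$
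By (2), $\|G_j-\Lambda u_j\|\le\|G_j-Mg_j\|+t\chi\|g_j\|$. Convexity of the square gives
$$\|G_j-\Lambda u_j\|^2\le\frac{\|G_j-Mg_j\|^2}{1-t}+t\chi^2\|g_j\|^2.$$
Write $X_j=\mathbb E\|G_j\|^2$ and $S_j=\mathbb E\|g_j\|^2$. Then $\mathbb E\|G_j-Mg_j\|^2=(1-2M)X_j+M^2S_j$. Hence
$$\mathbb E\Big[\langle G_j,u_j\rangle-\frac\Lambda2\|u_j\|^2\Big]=\frac{X_j-\mathbb E\|G_j-\Lambda u_j\|^2}{2\Lambda}\ge\frac{2M-t}{2\Lambda(1-t)}\,(X_j-\chi^2S_j).$$

The last prefactor is a constant that is at least $m/2$. Sum over $j$, apply (14), and divide by this constant. The bound follows from $X_j-\chi^2S_j\ge(1-\rho\chi^2)X_j-\chi^2\delta$. If $\delta=0$, then $\mathbb E\sum_j\|G_j\|^2<\infty$, so $G_k\to0$ almost surely. ∎

*Comparison.* We have $K\le(1+3\beta)/(1-\beta)^2\le2/\tau$ and $\lambda\le b^2/m$. So (4) gives $\chi^2\le\epsilon\chi+Q-\epsilon$. If $Q<1$, this forces $\chi<1$ and then $\chi^2\le Q$.

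The leading term in ZSG is $\Delta_0/(k(1+\beta)m(1-\rho Q))$. The claim after (6) follows from $m(1-\rho Q)\le b-\rho Lb^2/\tau\le\tau/(4\rho L)$.

*Proof of (6).* By (3), $1/d=\big(\beta\epsilon+\sqrt{\beta^2\epsilon^2+1-\beta^2}\big)/(1-\beta^2)$. Squaring gives
$$K\le\frac4{1-\beta}+\frac{4\epsilon^2}{(1-\beta)^2}.$$
With the stated tuning, $y=\sqrt\rho\chi$ obeys $y^2\le y/2+1/4$, so $y^2<2/3$. Also
$$\frac{2(1-\beta)}m\le4\rho(1-\beta)KL_F\le\Big(16\rho+\frac4{1-\beta}\Big)L_F.$$
Insert both bounds into Theorem 3.

### B.4 Proof of Theorem 4

**Part (a).** We set up the example so that it also serves for Theorem 6(b). For PS, read $\omega=1$.

*The problem.* Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(\theta)=\min\{\theta,(2-\theta)_+\}$ for $\theta\ge0$. Thus $\sup\psi=1$. Take $f_1=\theta^2/2$ with probability $p$ and $f_2=-\eta\psi$ with probability $1-p$, where $0<\eta\le1$ and $p>(1-p)\eta$.

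Both components are $1$-smooth and bounded below, and $F$ is strongly convex with minimizer $0$. Since $\psi'(\theta)/\theta\in[0,1]$, strong growth holds with constant
$$\rho(p,\eta)=\frac{p+(1-p)\eta^2}{(p-(1-p)\eta)^2}.$$
By symmetry let $\theta_0>0$. All $O(\cdot)$ terms below are uniform over paths, times and $\theta_0$ as $a\to0$.

*The iterates stay positive.* Let $Y=2b/(1-\beta)$, and take $a$ so small that $Y\le(1-\beta)/2$. Suppose that $\theta_k>0$ and $|v_k|\le Y\theta_k$. Since $|g_k|\le\theta_k$,
$$|v_{k+1}|\le(\beta Y+b)\theta_k=\tfrac{1+\beta}2Y\theta_k,\qquad\theta_{k+1}\ge(1-Y)\theta_k\ge\tfrac{1+\beta}2\theta_k.$$
By induction both properties hold for all $k$. In particular $\theta_{k+1}/\theta_k=1+O(a)$.

*The steps.* On $f_1$, both rules take $\gamma_k\le a/\omega$. On $f_2$, both accept $\hat\gamma_k$ when $0<\theta_k\le\theta_\circ:=1/(2\sqrt\kappa)$. Indeed, for PS the uncapped step is $2a(1-\theta_k^2/2)/(\eta\theta_k^2)\ge b$. For ALS and small $a$, the trial point lies in $[0,1]$, where $f_2$ is concave.

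*A repulsion criterion.* Let $t_j=g_j/\theta_j$. Suppose there are $J\ge1$ and $\zeta>0$, independent of $a$, such that for small $a$,
$$\mathbb E_k\sum_{j=k}^{k+J-1}\gamma_jt_j\le-\zeta a\quad\text{whenever }\theta_k\le\theta_\circ/2.\tag{15}$$
We show that (7) follows. The sequence $z_k=\theta_k+\beta v_k/(1-\beta)$ satisfies $z_k=(1+O(a))\theta_k$ and $z_{k+1}=z_k-\gamma_kt_k\theta_k/(1-\beta)$. Hence
$$\frac{z_k}{z_{k+J}}=1+\frac1{1-\beta}\sum_{j=k}^{k+J-1}\gamma_jt_j+O(a^2).$$
If $\theta_k>\theta_\circ/2$, then $z_{k+J}\ge\theta_\circ/4$ for small $a$. Together with (15), this gives for small $a$
$$\mathbb E_k[1/z_{k+J}]\le(1-\zeta a/2)/z_k+4/\theta_\circ.$$
So $\sup_k\mathbb E[1/\theta_k]<\infty$. Jensen's inequality gives $\inf_k\mathbb E\theta_k^2>0$. Fatou's lemma gives $\liminf_k1/\theta_k<\infty$ almost surely. Strong convexity turns these into (7).

*Parameters.* Take $\eta=1$ and $p=(1+1/\sqrt\rho)/2$. Then $\rho(p,\eta)=\rho$ and $p/(1-p)=\kappa_\rho$. Condition (15) holds with $J=1$ and $\zeta=(1-p)\kappa-p/\omega>0$.

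**Part (b).** Here $K=1$. Let $M=L_Fm$. Decreasing $L_F$ slightly if necessary, assume $M\ne1/2$. Define $y>0$ by $\rho y^2=(1-M)^2+(\rho-1)M^2$, and consider
$$P(t)=(1-Mt)^2-y^2t^2=\frac{2M-1}\rho t^2-2Mt+1.$$
Its roots are $t_\pm=1/(M\pm y)$. The value $P(1)=(2M-1)(1/\rho-1)$ and the leading coefficient have opposite signs, so $1$ lies between the roots. Let $t$ be the random variable on $\{t_+,t_-\}$ with mean $1$. Then $\mathbb EP(t)=0$ gives $\mathbb Et^2=\rho$.

Take $f(\theta;t)=tL_F(1-\cos\theta)$, with step $a$ on $t_+$ and step $b$ on $t_-$. Then $F$ is $L_F$-smooth and strong growth holds with constant $\rho$. In both cases $|1-L_F\gamma t|=(y+M\epsilon)|t|$, so
$$\Gamma:=\mathbb E(1-L_F\gamma t)^2=\rho(y+M\epsilon)^2.$$
If $\Gamma<1$, then $\rho y^2<(1-M\epsilon\sqrt\rho)^2$. This simplifies to $\rho M(1-\epsilon^2)/2+\epsilon\sqrt\rho<1$, which is (5). Hence $\Gamma\ge1$. For each fixed $j$, linearization at $0$ gives $\mathbb E\|G_j\|^2/\Delta_0\to2L_F\Gamma^j\ge2L_F$ as $\theta_0\to0$. ∎

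### B.5 Proof of Theorem 5

Both examples are on $\mathbb R$, with $L=1$ and $\theta_0=1$. The components $f_1,f_2$ have probabilities $p,1-p$. On component $i$, SHB-PS has $u_k=a\phi_i(\theta_k)$, where
$$\phi_i=\min\{\kappa,\ 2(f_i-f_i^\star)/(f_i')^2\}\,f_i'.$$
The minimum lies in $[1,\kappa]$, and $\phi_i$ does not depend on $a$. Let $\bar\phi=p\phi_1+(1-p)\phi_2$. Suppose that, for some $\zeta>0$,
$$(\theta-1)\bar\phi(\theta)\ge\zeta(\theta-1)^2\quad\text{for all }\theta.\tag{16}$$
The $\phi_i$ grow at most linearly. So for small $a$, Lemma 4 applies with $\bar\theta=1$, $\nu=\zeta a$ and $C=O(a^2)$. It gives
$$\sup_k\mathbb E(\theta_k-1)^2=O(a).\tag{17}$$

**Part (a).** Let $R=1/(\kappa-1)$, $S=pR/(1-p)$ and $B=1+\kappa S$. Take
$$f_1=\tfrac12(\theta+R)^2,\qquad f_2'=-\min\{S,(B-\theta)_+\}.$$
Both are convex. We have $\theta^\star=0$, $\mu=p$ and $0<\sigma^2\le p(R^2/2+RB)$.

For $\theta\le1$,
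$$f_2-f_2^\star=S(B-\theta)-S^2/2\ge\kappa S^2/2,$$
so $\phi_2=-\kappa S$. For $\theta>1$, $\phi_2\ge-\kappa S$. Since $\phi_1=\theta+R$, (16) holds with $\zeta=p$.

By (17), $\inf_k\mathbb E\|e_k\|^2\to1$ as $a\to0$. As $p\to0$,
$$\frac\mu{\sigma^2}\ge\frac1{R^2/2+RB}\to\frac{2(\kappa-1)^2}{2\kappa-1}>\kappa-\frac32.$$
Fix a small $p$ to conclude.

**Part (b).** Let $p=(1+\epsilon)/2$, so that $(1-p)\kappa=p$. Let $B=\kappa+1$ and $\eta\in(0,1)$. Take
$$f_1'=\min\{\theta,1\}+(\theta-B)_+,\qquad f_2'=f_1'-W,\qquad W=\big(2-(2-\eta)(1-\theta)_+\big)_+.$$
Both components are $1$-smooth and coercive. The function $W$ vanishes to the left of $\theta_-=-\eta/(2-\eta)$. We check (16) on three intervals.

- For $\theta\le\theta_-$, $f_1'=f_2'=\theta$, so $\bar\phi\le\theta\le\theta_-<0$.
- On $[\theta_-,1]$, $f_2'=-\theta-\eta(1-\theta)\in[-1,0)$. Also $f_2-f_2^\star\ge\kappa$, because $f_2'=-1$ on $[1,B]$. So $\phi_2=\kappa f_2'$, $\phi_1=\theta$ and $\bar\phi=p\eta(\theta-1)$.
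- For $\theta>1$, $\phi_2\ge-\kappa$, so $\bar\phi\ge p(\phi_1-1)$. Here $\phi_1$ is continuous, equals $\min\{\kappa,2\theta-1\}$ on $[1,B]$, and is at least $1+\theta-B$ beyond $B$. Hence $(\phi_1-1)/(\theta-1)$ has a positive infimum.

Next we find $\delta$. We have
$$\mathbb E(f_x')^2-\rho(F')^2=(1-\epsilon^2)W^2/4-(\rho-1)(F')^2.$$
This is nonpositive for $\theta\le\theta_-$. On $[\theta_-,1]$ it equals $(1-\rho\epsilon^2)\theta^2+O(\eta)$. For $\theta\ge1$ it is at most $1-\rho\epsilon^2$, since there $W=2$ and $F'\ge\epsilon$. So Assumption 4 holds with $\delta=1-\rho\epsilon^2+O(\eta)$.

Since $F'(1)=\epsilon$, (17) gives $\inf_k\mathbb E\|G_k\|^2\to\epsilon^2$ as $a\to0$. Fix a small $\eta$ to conclude. ∎

## C Proofs for Section 4

Both proofs use the following stopping argument.

**Lemma 5.** *Let $Z_j$ and $w_j\ge a$ be $\mathcal F_j$-measurable. Suppose that $\mathbb E\sum_{j<N}w_jZ_j\le C$ for every bounded stopping time $N$. Then $\mathbb E\min_{j<k}Z_j\le C/(ak)$.*

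*Proof.* Let $N$ be the smaller of $k$ and the first $j$ with $Z_j\le0$. The sum is then at least $ak(\min_{j<k}Z_j)_+$. ∎

Below, $N$ is any bounded stopping time. Lemma 2 applies at time $N$ because it holds pathwise. Conditional expectations may be taken term by term because $\{j<N\}\in\mathcal F_j$.

### C.1 Proof of Theorem 6

**Part (a).** Define
$$X=\mathbb E\sum_{j<N}\gamma_{j-1}\|G_j\|^2,\qquad S=\mathbb E\sum_{j<N}\gamma_{j-1}\|g_j\|^2.$$
Then $X\le S$. Since $\gamma_j^2\le qb\gamma_{j-1}$, Lemma 2 gives $\mathbb ET_N\le qbS/(1-\beta)^2$.

The drop $q\gamma_{j-1}-\gamma_j$ lies in $[0,q\gamma_{j-1}]$ and equals $q\xi\gamma_{j-1}+(\gamma_{j-1}-\gamma_j)$. Multiply the inequality $\langle G_j,g_j\rangle\le\|G_j\|^2/(2\xi)+\xi\|g_j\|^2/2$ by the drop. This gives
$$\langle G_j,u_j\rangle\ge q\gamma_{j-1}\Big(\langle G_j,g_j\rangle-\tfrac12\|G_j\|^2-\tfrac\xi2\|g_j\|^2\Big)-\frac{\gamma_{j-1}-\gamma_j}{2\xi}\|G_j\|^2.\tag{18}$$

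We have $\|G_j\|^2-\|G_{j-1}\|^2\le2L_F\|G_j\|\|v_j\|$ and $\|G_0\|^2\le2L_F\Delta_0$. Summation by parts and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_{j<N}(\gamma_{j-1}-\gamma_j)\|G_j\|^2\le b\|G_0\|^2+2L_F\sqrt{bX\,\mathbb ET_N}\le2L_Fb\Delta_0+\frac{2qL_Fb}{1-\beta}S.$$
Lemma 2 with $\Phi=F$ gives
$$\mathbb E\sum_{j<N}\langle G_j,u_j\rangle\le(1-\beta)\Delta_0+\frac{qL_Fb}{(1-\beta)^2}S.$$
Combining these two bounds with (18), we obtain
$$\frac q2(X-\chi_q^2S)\le\Big(1-\beta+\frac{L_Fb}\xi\Big)\Delta_0\le\frac32(1-\beta)\Delta_0.$$
The last step uses $\chi_q^2<1$. By Assumption 4,
$$\mathbb E\sum_{j<N}\gamma_{j-1}\big((1-\rho\chi_q^2)\|G_j\|^2-\chi_q^2\delta\big)\le3(1-\beta)\Delta_0.$$
Lemma 5 gives the first claim. For $\delta=0$, take $N=k$ to bound the average, and let $k\to\infty$ for almost sure convergence.

**Part (b).** Use the problem of Appendix B.4. The hypothesis says that $1/\rho<1-1/q$. Choose $p$ strictly between these numbers, so that $(1-p)q>1$. Since $\rho(p,\eta)\to1/p<\rho$ as $\eta\to0$, we can fix an admissible $\eta$ with $\rho(p,\eta)\le\rho$. Choose $J$ such that
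$$\zeta:=\eta\big((1-p)q\big)^J-J/\omega>0,$$
and let $\kappa\ge q^J$.

If $\theta_k\le\theta_\circ/2$ and $a$ is small, the next $J$ iterates lie in $(0,\theta_\circ]$. Each draw of $f_1$ adds at most $a/\omega$ to the sum in (15). Each draw of $f_2$ adds $-\eta\hat\gamma_j<0$. With probability $(1-p)^J$ all $J$ draws are $f_2$, and then the last step is at least $aq^J$. Thus (15) holds, and (7) follows. ∎

### C.2 Proof of Theorem 7

The iterates are square integrable because $\gamma_j\le q^{j+1}\gamma_{-1}$. Apply Lemma 2 to $\frac12\|\cdot-\theta^\star\|^2$. Use $\langle e_j,g_j\rangle\ge\ell_j-s_j$, $\|u_j\|^2\le h\gamma_j\ell_j$ and the last inequality in (13). This gives
$$(1-\vartheta)\sum_{j<N}\gamma_j\ell_j\le\frac{1-\beta}2\|e_0\|^2+\sum_{j<N}\gamma_js_j.\tag{19}$$

Let $w_j\ge a$ be the smallest of the $n$ steps that the samples would produce at time $j$. It is $\mathcal F_j$-measurable, and
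$$\mathbb E_j[\gamma_j\ell_j]\ge w_j(\Delta_j+\sigma^2),\qquad\mathbb E_j[\gamma_js_j]\le q\gamma_{j-1}\sigma^2.$$
Moreover $n\,\mathbb E_j\gamma_j\le w_j+(n-1)q\gamma_{j-1}$. Equivalently, $\zeta\gamma_{j-1}\le w_j+n(\gamma_{j-1}-\mathbb E_j\gamma_j)$. Summing gives
$$\zeta\,\mathbb E\sum_{j<N}\gamma_{j-1}\le\mathbb E\sum_{j<N}w_j+n\gamma_{-1}.$$
Substituting these bounds into (19) yields
$$\mathbb E\sum_{j<N}w_j\Big((1-\vartheta)(\Delta_j+\sigma^2)-\frac{q\sigma^2}\zeta\Big)\le\frac{1-\beta}2\|e_0\|^2+\frac{qn\gamma_{-1}\sigma^2}\zeta.$$
Lemma 5 completes the proof. ∎

## D Further related work

**Adaptive steps with momentum.** ZSG is the closest work. The rules, inequality (9) and the use of a second-order recurrence for the linear rate come from it. Bounding $\gamma_j$ separately on nonnegative terms, as in (12), follows Loizou et al. (2021). At $\beta=0$ and $h=1$, Theorem 2 coincides with the bound of Oikonomou and Loizou (2024). The sequence $z_k$ and the telescoping of $\langle G_j,v_j\rangle$ are standard for steps that do not depend on the sample (Ghadimi et al., 2014; Sebbouh et al., 2021). For quadratic $\Phi$, Lemma 2 is a time-domain relative of the circle criterion, which Ugrinovskii et al. (2022) applied to the deterministic heavy ball.

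**Bias and negative results.** Ajalloeian and Stich (2020) analyze SGD with a bias bounded relative to the gradient. Treating $(\gamma_k/m-1)g_k$ as the source of such a bias offers another route to the small-step sufficiency of $\rho\epsilon^2<1$ when $\beta=0$. That route does not give the finite-step region (5), momentum, or lower bounds for PS and ALS. Orvieto et al. (2022) and Orabona and D'Orazio (2025) showed that Polyak steps need not converge to the minimizer of a convex problem without interpolation. Theorem 5(a) quantifies this effect. Theorem 4(a) concerns a different regime, in which the gradient noise vanishes at the solution.

**Slowly growing steps.** Vaswani et al. (2019) relax their non-convex conditions for non-increasing steps, which corresponds to $q=1$. The summation by parts in Appendix C.1 adapts the auxiliary function that Wang et al. (2023) introduced for AdaGrad. The threshold on $q$ resembles the requirement of a large second-moment parameter in RMSprop (Shi et al., 2021). We are not aware of an earlier sharp threshold for the smooth reset.
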